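# THE EXACT RATE OF CONVERGENCE OF NEAREST NEIGHBOR ESTIMATES OF INTEGRALS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $X_1,\ldots,X_n$ be drawn independently from a smooth positive probability measure $\mu$ on a closed $d$-dimensional Riemannian manifold, and let $A_{n1},\ldots,A_{nn}$ be their Voronoi cells. Estimates of the type $I_n=\sum f(X_i)\mu(A_{ni})$ are known to reach the error $n^{-1/2-s/d}$ for smoothness $s\le 1$. We show that, for every $f\in L^2(\mu)$, the standard deviation of $I_n$ has the exact order of $n^{-1/2}$ times the *second* modulus of smoothness of $f$ at scale $n^{-1/d}$. On tori and spheres, $I_n$ therefore attains the minimax rate of randomized integration for all $s\le2$. We also prove a law of the iterated logarithm, which for $d\ge5$ covers every nonconstant bounded $f$, and a distribution-free version of it for the error probability of the nearest neighbor rule.

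## 1. INTRODUCTION

Let $X_1,X_2,\ldots$ be independent with law $\mu$, and let $A_{ni}$ consist of the points whose nearest neighbor among $X_1,\ldots,X_n$ is $X_i$. We estimate $I=\int f\,d\mu$ by
$$I_n=\sum_{i=1}^n f(X_i)\,\mu(A_{ni}).$$
Convergence in the mean follows from Stone (1977). Devroye (1981) proved almost sure convergence on the line for bounded $f$. The practical reason for these weights, put forward by Yakowitz (1977), is that they should beat the sample mean when $\mu$ is regular. We determine by how much, for each integrand.

Leluc, Portier, Segers and Zhuman (2023) obtained the root mean squared error $O(n^{-1/2-s/d})$ for a control variate version of $I_n$ and Hölder functions of order $s\le1$. Chenavier, Delepoulle, Renaud and Vandewièle (2025) obtained the same bound for Voronoi weights on a Poisson process, and asked for a central limit theorem. For indicator functions there are variance bounds and central limit theorems under conditions on the boundary (Reitzner, Spodarev and Zaporozhets, 2012; Schulte, 2012). The restriction $s\le1$ looks natural, because $I_n$ integrates a piecewise constant interpolant. We will see that the true limit is $s=2$.

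Let $M$ be a compact connected smooth Riemannian manifold without boundary, of dimension $d\ge1$, and let $\mu$ have a smooth positive density $\rho$. Norms are taken with respect to $\mu$, except that $\|\cdot\|_\infty$ is the supremum norm. The $L^2$ Sobolev spaces are denoted by $H^s$. For $q=2$ or $\infty$, put
$$K_q(f,h)=\inf_{u\in C^\infty(M)}\left(\|f-u\|_q+h^2\|\nabla^2u\|_q\right).$$
This is the usual $K$-functional form of the second modulus of smoothness. On the unit cube with periodic distance, $K_2(f,h)^2$ is comparable to $\sum_k\min(1,h|k|)^4|\hat f(k)|^2$.

Write $\sigma_n^2=\operatorname{Var}(I_n)$ and $w_n(y)=nE(\mu(A_{n1})\mid X_1=y)$, so that $EI_n=\int fw_n\,d\mu$. Call $\mu$ *homogeneous* if the mass of a ball depends only on its radius. Uniform measures on flat tori, spheres and compact Lie groups are examples.

**Theorem 1.** There are positive constants $c,C,n_0$, depending only on $(M,\mu)$, such that for all $n\ge n_0$ and all $f\in L^2(\mu)$,
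$$c\,n^{-1/2}K_2(f,n^{-1/d})\le\sigma_n\le C\,n^{-1/2}K_2(f,n^{-1/d}).\tag{1}$$
Also, $\|w_n-1\|_\infty$ is at most $Cn^{-2/d}$. It is at most $Cn^{-4/d}$ when $\rho$ is constant, and it is zero when $\mu$ is homogeneous.

Since $K_2(f,h)\le Ch^s\|f\|_{H^s}$, Theorem 1 gives
$$\left(E(I_n-I)^2\right)^{1/2}\le Cn^{-1/2-s/d}\|f\|_{H^s},\qquad 0\le s\le2,\tag{2}$$
for homogeneous $\mu$ in every dimension, and for the uniform measure on any $M$ with $d\le4$. No randomized method using $n$ function values has a better worst case order (Bakhvalov, 1959; see Novak, 1988). For general $\mu$, the weights $\mu(A_{ni})/w_n(X_i)$ give an unbiased estimate, a type of correction used by Guo and Eisemann (2021). This estimate satisfies (2) for every $(M,\mu)$, because
$$K_2(f/w_n,n^{-1/d})\le K_2(f,n^{-1/d})+Cn^{-2/d}\|f\|_2 .$$

The lower bound in (1) applies to each individual function. If $f$ is not a.e. constant, then $K_2(f,h)\ge h^2K_2(f,1)>0$ for $h\le 1$. So no amount of smoothness improves on $n^{-1/2-2/d}$.

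Our second result gives the almost sure rate.

**Theorem 2.** Let $f$ be bounded, Borel measurable and not a.e. constant. Suppose that for some $\varepsilon>0$ and all small $h$,
$$K_\infty(f,h)\le h^{\varepsilon-d/2}K_2(f,h).\tag{3}$$
This is automatic when $d\ge5$. For $d\le4$, it holds when $f$ is Hölder of some order $\alpha>2-d/2$. Then $(I_n-EI_n)/\sigma_n$ is asymptotically standard normal, and
$$\limsup_{n\to\infty}\ \pm\frac{I_n-EI_n}{\sigma_n\sqrt{2\log\log n}}=1\quad\text{a.s.}\tag{4}$$

For instance, on a torus or sphere with uniform $\mu$, every nonconstant $f\in C^2$ satisfies
$$0<\limsup_{n\to\infty}\frac{n^{1/2+2/d}\,|I_n-I|}{\sqrt{\log\log n}}<\infty\quad\text{a.s.}$$
Laws of the iterated logarithm for other geometric statistics are known in growing windows (Krebs, 2021) and in the sparse regime (Sakihara and Tsunoda, 2026).

The extra order comes from an integration by parts: the vector from a point to its nearest neighbor is a gradient. In flat space this conservation law is a form of the identity of Sibson (1980), and it has been used in the physics of Voronoi volume fluctuations (Farago, Semenov, Frey and Baschnagel, 2014). See Klatt, Last, Lotz and Yogeshwaran (2025) for related results on hyperuniformity.

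Section 3 treats discrimination. Section 4 shows that the exponent $2-d/2$ cannot be lowered, and that the extra order disappears for every strictly convex norm that is not Euclidean.

## 2. PROOFS

The letters $c,C$ denote positive constants that may change from line to line.

The first two lemmas use no geometry. Let $\mu$ and $\nu$ be probability measures, and let $Z_1,Z_2,\ldots$ be independent with law $\nu$. Let $p(x,z)\in[0,1]$ be measurable, and assume that for all $x,z$ and $t\ge0$,
$$p(x,Z_1)\text{ is uniform on }[0,1],\qquad \mu\{x:p(x,z)\le t\}\le\gamma t.\tag{5}$$
We rank the $Z_i$ as neighbors of $x$ by increasing $p(x,Z_i)$, and let $\pi_n(x)$ be the first among $Z_1,\ldots,Z_n$. For square integrable $g$, put
$$T_n=T_n[g]=\int g(x,\pi_n(x))\,\mu(dx),\qquad \Gamma_N(g)^2=N\iint g^2e^{-Np/8}\,d\mu\,d\nu .$$

Let $6\le N\le n\le m\le2N$. We consider two choices of a statistic $W$ and a number $\tau$: either $W=T_m$ and $\tau=1$, or $W=T_m-T_n$ and $\tau=(m-n)/N>0$. Let $D_iW$ be $W$ minus the same statistic computed with $Z_i$ deleted.

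**Lemma 1.** With $C$ depending only on $\gamma$,
$$\operatorname{Var}(W)\le\sum_{i\le m}E(D_iW)^2\le C\tau\,\Gamma_N(g)^2/N .$$

**Proof of Lemma 1.**

The first inequality is the Efron–Stein inequality (see Boucheron, Lugosi and Massart, 2013, Theorem 3.1). Write $D_iW=\int H_i\,d\mu$, where $H_i$ is the corresponding difference of integrands. It vanishes outside the set $C_i$ of points at which $Z_i$ precedes every other $Z_k$ with $k\le N$. Hence $(D_iW)^2\le\mu(C_i)\int H_i^2d\mu$.

Fix $x$, and put $p_k=p(x,Z_k)$ and $g_k=g(x,Z_k)$. There are two cases.

(a) $W=T_m$, or $i>n$. Then $H_i(x)=g_i-g_j$ if $Z_i,Z_j$ are the first and second neighbors among all $m$ points. Otherwise $H_i(x)=0$.

(b) $W=T_m-T_n$ and $i\le n$. Then $H_i(x)=0$ unless $Z_i$ is first among the first $n$ points, and the best of the $m-n$ later points, say $Z_l$, precedes the second of the first $n$, say $Z_j$. In that case $H_i(x)$ equals $g_j-g_i$ or $g_j-g_l$.

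Thus
$$H_i(x)^2\le2\sum_S1_{E_S}\sum_{k\in S}g_k^2 .$$
Here $S$ runs over at most $2N$ sets $\{i,j\}$ in case (a), and at most $2N(m-n)$ sets $\{i,j,l\}$ in case (b). The event $E_S$ is that all $p_k$ with $k\le N$, $k\notin S$, exceed $\max_{k\in S}p_k$.

Given $(Z_k)_{k\in S}$, the probability that $E_S$ occurs and $x'\in C_i$ is at most
$$\Big(1-\max\big(p(x',Z_i),\max_{k\in S}p_k\big)\Big)^{N-3}\le\exp\Big(-\frac N8\Big(p(x',Z_i)+\sum_{k\in S}p_k\Big)\Big).$$
Integrate first in $x'$, then in $(Z_k)_{k\in S}$ and $x$. By (5), each $S$ contributes at most $CN^{-1-|S|}\Gamma_N(g)^2$ to $E(D_iW)^2$. Summing over $S$ and $i$ proves the lemma.

**Lemma 2.** Put $\sigma_n^2=\operatorname{Var}(T_n[g])$ and let $0<\varepsilon<1$. Suppose that for each large $N$ there are $s_N>0$ and a function $g_N$ such that, for $N\le n\le2N$, the difference $T_n[g_N]-T_n[g]$ is a.s. constant and
$$\sigma_n\ge cs_N,\qquad\Gamma_N(g_N)\le C\sqrt N s_N,\qquad|g_N|\le N^{1-\varepsilon}s_N(1+Np)^2.\tag{6}$$
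Then $(T_n-ET_n)/\sigma_n$ is asymptotically standard normal, and (4) holds with $T_n$ in place of $I_n$.

**Proof of Lemma 2.**

*Truncation.* On the range $N\le n\le 2N$ we use units in which $s_N=1$. Put $t=N^{-1}\log^2N$ and $\tilde g=g_N1_{[p\le t]}$. Then $|\tilde g|\le B=N^{1-\varepsilon}(1+\log^2N)^2$, and
$$\max_{N\le n\le2N}|T_n[g_N]-T_n[\tilde g]|\le4N^3\mu\{x:p(x,\pi_N(x))>t\}.$$
The right side has second moment at most $16N^6e^{-\log^2N}$. Its effect on means, variances and the asserted limits is negligible, so we work with $\tilde g$. A bar will denote centering.

*Normal approximation.* Take independent copies $Z_i',Z_i'',Z_i'''$ of each $Z_i$. For $A\subset\{1,\ldots,m\}$, let $W^A$ be $W$ with $Z_i$ replaced by $Z_i'$ for $i\in A$. Define
$$\Delta_j^A=W^{A\setminus\{j\}}-W^{A\cup\{j\}},\qquad U_A=\sum_{j\notin A}\Delta_j^\emptyset\Delta_j^A .$$
Lemma 1 gives $E|\Delta^A|^2\le C\tau$ for the Euclidean norm of the vector $\Delta^A$. Let $s^2=\operatorname{Var}(W)$. By Theorem 2.2 of Chatterjee (2008), the Wasserstein distance from $\bar W/s$ to the standard normal law is at most
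$$s^{-2}(1+\log m)\max_A(\operatorname{Var}U_A)^{1/2}+s^{-3}\sum_jE|\Delta_j^\emptyset|^3.\tag{7}$$

Let $F_i$ be the set of $x$ such that $p(x,\cdot)\le t$ at one or more of the four versions of $Z_i$. Then $\mu(F_i)\le4\gamma t$. Outside $F_i$, the integrand of $W$ does not depend on which version is used. Therefore
$$|\Delta_j^A|\le4B\mu(F_j)\le N^{-\varepsilon/2}.$$
Put $a_{ij}=\mu(F_i\cap F_j)$, and let a superscript $(i)$ denote the exchange of $(Z_i,Z_i')$ with $(Z_i'',Z_i''')$. This exchange alters $\Delta_j^A$ by at most $8Ba_{ij}$, so that
$$|U_A-U_A^{(i)}|\le8B\sum_ja_{ij}\left(|\Delta_j^A|+|\Delta_j^{\emptyset,(i)}|\right).$$
It preserves both the joint law and the matrix $a=(a_{ij})$. The Efron–Stein inequality therefore gives
$$\operatorname{Var}U_A\le CB^2E\left(\|a\|_{\rm op}^2\,(|\Delta^A|^2+|\Delta^\emptyset|^2)\right).$$

The number $Q(x)$ of sets $F_j$ containing $x$ is binomial with mean at most $8Nt$. As $a$ is symmetric,
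$$\|a\|_{\rm op}\le\max_i\int_{F_i}Q\,d\mu\le64\gamma Nt^2+2N\mu\{Q>16Nt\}.$$
By Chernoff's bound, the second moment of the last term decays faster than any power of $N$. Since $\tau\ge1/N$, we obtain for large $N$
$$\operatorname{Var}U_A\le\tau N^{-3\varepsilon/2}.\tag{8}$$

Thus (7) is at most $CN^{-\varepsilon/2}s^{-3}$. The Kolmogorov distance to the normal law is at most twice the square root of the Wasserstein distance. With $\Phi$ the standard normal distribution function,
$$\sup_u|P(\bar W\le us)-\Phi(u)|\le CN^{-\varepsilon/8}\qquad\text{if }s\ge N^{-\varepsilon/12}.\tag{9}$$
This proves the central limit theorem. For smaller $s$ we use Chebyshev's inequality. In both cases,
$$P(|\bar W|>u)\le2e^{-u^2/(C\tau)}+CN^{-\varepsilon/8},\qquad u\ge(\log N)^{-2}.\tag{10}$$

We also need a fourth moment. The one-sided form of the Efron–Stein inequality gives
$$\operatorname{Var}(\bar W^2)\le4E(\bar W^2U_\emptyset)\le\tfrac12E\bar W^4+8EU_\emptyset^2 .$$
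By (8), it follows that
$$E\bar W^4\le C(\tau^2+\tau N^{-\varepsilon}).\tag{11}$$

*The upper bound in (4).* Let $N=2^k$ and $\ell=\sqrt{\log\log N}$. For $j\le k$, divide $[N,2N]$ into $2^j$ equal intervals, and let $M_j$ be the largest absolute increment of $\bar T$ between the endpoints of one of them. Fix a large $J$. By (10) and (11), respectively,
$$P(M_j>2^{-j/4}\ell)\le2^{j+1}e^{-2^{j/2}\ell^2/C}+Ck^7N^{-\varepsilon/8}\qquad(2^j\le k^7),$$
$$P(M_j>1/k)\le Ck^4(2^{-j}+N^{-\varepsilon})\qquad(2^j>k^7).$$
These bounds sum over $J<j\le k$ to $O(k^{-2})$. Let $n'$ be the last division point of level $J$ not exceeding $n$. Almost surely, for all large $k$ and all $n\in[N,2N]$,
$$|\bar T_n-\bar T_{n'}|\le\sum_{j>J}M_j\le C2^{-J/4}\ell+1 .$$
Also $|\sigma_n-\sigma_{n'}|\le C2^{-J/2}$ by Lemma 1. By (9), the probability that $|\bar T_{n'}|>(1+\delta)\sqrt2\,\sigma_{n'}\ell$ at one of the $2^J+1$ division points is $O(k^{-1-\delta})$. Apply the Borel–Cantelli lemma, recall that $\sigma_n\ge c$, and let $J\to\infty$ and $\delta\to0$.

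*The lower bound in (4).* Put $n_k=2^{Jk}$ and $N=n_k/2$. Let $T_k^*$ be the statistic computed from the points with $n_{k-1}<i\le n_k$. The $T_k^*$ are independent, and $(T_{n_k},T_k^*)$ has the law of $(T_{n_k},T_{n_k-n_{k-1}})$. By (9), the events
$$\bar T_k^*>(1-\delta)\sqrt2\,\sigma_{n_k-n_{k-1}}\ell$$
have probabilities with infinite sum, so infinitely many occur a.s. By (10) with $\tau=2^{1-J}$, we have $|\bar T_{n_k}-\bar T_k^*|\le C2^{-J/2}\ell$ for all large $k$, a.s. The two standard deviations differ by at most $C2^{-J/2}$. Let $J\to\infty$ and $\delta\to0$. Replacing $g$ by $-g$ gives the other sign, and Lemma 2 is proved.

We now return to $M$ and put $h=n^{-1/d}$. Let $r=r(x,y)$ be the distance, and write $y=\exp_xv$ with $v=v(x,y)$ and $|v|=r$. This determines $v$ outside the cut locus, which is null. Take $Z_i=X_i$ and $p(x,y)=\mu(B(x,r))$. Spheres are null and $cr^d\le p\le Cr^d$, so (5) holds.

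Fix $r_0$ below the injectivity radius. For $r\le r_0$, normal coordinates give
$$\mu(B(x,r))=r^dV(x,r),\qquad V(x,0)=\omega_d\,\rho(x),\tag{12}$$
where $V$ is smooth and even in $r$, and $\omega_d$ is the volume of the Euclidean unit ball. In particular $|\log p(x,y)-\log p(y,x)|\le Cr$ for all $x\ne y$.

Let $e_n(x,y)=n\exp(-c_0nr^d)$, with $c_0>0$ sufficiently small, and put $[F]^2=\iint F^2e_n\,d\mu\,d\mu$. Then $\Gamma_n(F)\le C[F]$. For $0\le t\le1$ and $0\le k\le3$,
$$[\,r^k\varphi(\exp_xtv)\,]\le Ch^k\|\varphi\|_2.\tag{13}$$
To see this, note that the Jacobian of $\exp_x$ is bounded for $|v|\le\operatorname{diam}M$. The square of the left side is thus at most a constant times the integral of $|v|^{2k}\varphi(\exp_xtv)^2ne^{-c_0n|v|^d}$ over the tangent bundle. The geodesic flow preserves $|v|$ and Liouville measure, so we may set $t=0$, and (13) follows.

By (13) and Taylor's formula along geodesics, the remainder of order $k$ in the expansion of $u(y)$ about $x$ has $[\,\cdot\,]$-norm at most $Ch^k\|\nabla^ku\|_2$. We will also use $\|\nabla u\|_q\le C\|\nabla^2u\|_q$. For $q=2$ this follows from the spectral gap, and for $q=\infty$ from the fact that $\nabla u$ vanishes somewhere.

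**Lemma 3.** Let $f=b+u$ with $u$ smooth. Put $Lu=\rho^{-1}\operatorname{div}(\rho\nabla u)$ and
$$g(x,y)=b(y)+u(y)-u(x)-\nabla u(x)\cdot v+\tfrac12r^2Lu(x).\tag{14}$$
Then $T_m[g]=I_m-\int u\,d\mu$ for every $m$, and
$$[g]\le C(\|b\|_2+h^2\|\nabla^2u\|_2),\qquad|g|\le\|b\|_\infty+Cr^2\|\nabla^2u\|_\infty .$$

**Proof of Lemma 3.**

The function $\frac12r(x,\pi_m(x))^2=\frac12\min_{i\le m}r(x,X_i)^2$ is Lipschitz, with gradient $-v(x,\pi_m(x))$ almost everywhere. Integration by parts gives
$$\int\nabla u(x)\cdot v(x,\pi_m(x))\,\mu(dx)=\frac12\int r(x,\pi_m(x))^2Lu(x)\,\mu(dx).$$
So the last two terms of (14) cancel in $T_m[g]$. The bounds follow from Taylor's formula and (13).

For the lower bound in (1) we study the operator
$$Gf(y)=nE(I_n-I_{n-1}\mid X_n=y).$$
It annihilates constants. The variables $E(I_n\mid X_i)-EI_n$ are projections of $I_n$ on mutually orthogonal subspaces, and $I_{n-1}$ is independent of $X_n$. Hence
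$$n\sigma_n^2\ge\operatorname{Var}(Gf(X_1)).\tag{15}$$

We will compare $G$ with the elliptic operator
$$\mathcal Lu=-\tfrac12(\omega_d\rho)^{-2/d}\left(\tfrac1d\Delta u+Lu\right)=-\tfrac{d+1}{2d}(\omega_d\rho)^{-2/d}\rho^{-\kappa}\operatorname{div}(\rho^\kappa\nabla u),$$
where $\Delta=\operatorname{div}\nabla$ and $\kappa=d/(d+1)$. It is self-adjoint and nonnegative in $L^2(\theta\mu)$, where $\theta=\rho^{\kappa+2/d-1}$, and its kernel consists of the constants. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to that space. The norm is equivalent to $\|\cdot\|_2$. Put
$$\mathcal E(b)=\inf_{u\in C^\infty(M)}(\|b-u\|+h\|\nabla u\|).$$

**Lemma 4.** There are numbers $\beta_n\in[c,C]$ such that, for large $n$, all $b\in L^2$ and all smooth $u,\varphi$:

(i) $\langle Gb,b\rangle\ge c\,\mathcal E(b)^2-Ch\|b\|^2$;

(ii) $|\langle Gb,\varphi\rangle|\le Ch\,\mathcal E(b)\|\varphi\|_{H^1}$;

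(iii) $\|Gu-\beta_nh^2\mathcal Lu\|\le Ch^3\|u\|_{H^3}$.

**Proof of Lemma 4.**

Let $\xi$ have law $\mu$, independently of the sample, and let $\xi_1,\xi_2$ be its first and second neighbors. With respect to $\mu^3$, the triple has density
$$n(n-1)\,1_{[r(x,y)<r(x,z)]}\,(1-p(x,z))^{n-2}.\tag{16}$$
By symmetry of the sample,
$$\int\varphi\,Gf\,d\mu=E\big(\varphi(\xi_1)(g(\xi,\xi_1)-g(\xi,\xi_2))\big).\tag{17}$$
This holds for $g(x,y)=f(y)$ and, by Lemma 3, for the function (14).

The pair $(\xi,\xi_i)$ has density $\psi_i(p(x,y))$, where
$$\psi_1(t)=n(1-t)^{n-1},\qquad\psi_2(t)=n(n-1)t(1-t)^{n-2}.$$
Define also
$$\psi_3(t)=\frac{n(n-1)}{h^2}\int_t^1(s^{2/d}-t^{2/d})(1-s)^{n-2}ds=\frac{2n}{dh^2}\int_t^1s^{2/d-1}(1-s)^{n-1}ds .$$
The numbers $\beta_n=\int_0^1\psi_3$ converge to a finite positive limit. All three functions satisfy $\psi_i(t)+|t\psi_i'(t)|\le Cne^{-nt/4}$. Therefore
$$\psi_i(p(x,y))\le Ce_n,\qquad|\psi_i(p(x,y))-\psi_i(p(y,x))|\le Che_n.\tag{18}$$
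Since $p(y,\cdot)$ is uniform under $\mu$, both $\xi_1$ and $\xi_2$ have density $1+O(h)$. Note also that $[b(x)-b(y)]\le C\mathcal E(b)$ by (13).

(i) By (17),
$$2\langle Gb,b\rangle=E\,\theta(\xi_1)(b(\xi_1)-b(\xi_2))^2+E\,\theta(\xi_1)(b(\xi_1)^2-b(\xi_2)^2).$$
The last term is $O(h\|b\|^2)$, by the estimates on the densities and because $|\theta(\xi_1)-\theta(\xi_2)|\le Cr(\xi,\xi_2)$.

If $r(y,z)\le h$, integrating (16) over $x\in B(y,h)$ shows that the densities of $(\xi_1,\xi_2)$ at $(y,z)$ and at $(z,y)$ add up to at least $cn$. So the first term is at least a constant times
$$n\iint_{r(y,z)\le h}(b(y)-b(z))^2\,\mu(dy)\,\mu(dz).\tag{19}$$
Let $u(y)=\int\chi(y,z)b(z)\mu(dz)$, where $\chi\geq 0$ is a smooth bump supported on $r(y,z)\le h$, with $\int\chi(y,z)\mu(dz)=1$ and $\chi+h|\nabla_y\chi|\le Cn$. Both $u(y)-b(y)$ and $h\nabla u(y)$ are integrals of $b(z)-b(y)$ against kernels bounded by $Cn$. By the Cauchy–Schwarz inequality, (19) is at least $c\,\mathcal E(b)^2$.

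(ii) We may absorb $\theta$ into $\varphi$. Replacing $\varphi(\xi_1)$ by $\varphi(\xi)$ in (17) costs at most $Ch\|\nabla\varphi\|\mathcal E(b)$. What remains is the difference, for $i=1,2$, of the quantities $E\varphi(\xi)(b(\xi_i)-b(\xi))$. These equal
$$\frac12\iint(b(y)-b(x))\big(\varphi(x)\psi_i(p(x,y))-\varphi(y)\psi_i(p(y,x))\big)\,d\mu\,d\mu .$$
Now use (18), (13) and the Cauchy–Schwarz inequality.

(iii) Use (14) with $b=0$. Let $H_x$ be the trace-free part of the quadratic form $\frac12\nabla^2u(x)$. By (12), (13) and Taylor's formula,
$$g(x,y)=H_x(v(x,y))-p(x,y)^{2/d}\mathcal Lu(x)+R(x,y),\qquad[R]\le Ch^3\|u\|_{H^3}.$$
Insert this in (17), with an arbitrary $\varphi\in L^2$. Call a term *small* if it is $O(h^3\|u\|_{H^3}\|\varphi\|)$. The terms containing $R$ are small.

Suppose that $y$ has a $\mu$-density depending only on $r(x,y)$. Given $r\le r_0$, the direction of $v$ then has density $1+O(r)$ with respect to the uniform law. So the conditional mean of $H_x(v)$ is $O(r^3|\nabla^2u(x)|)$. For $r>r_0$ this bound is trivial. By (16), the observation applies to $\xi_2$ given $(\xi,\xi_1)$. Hence the term containing $H_\xi(v(\xi,\xi_2))$ is small.

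In the term containing $H_\xi(v(\xi,\xi_1))$, replace $H_x(v(x,y))$ by $H_y(v(y,x))$. Differentiation along the geodesic and (13) show that the error is small. Next replace $\psi_1(p(x,y))$ by $\psi_1(p(y,x))$, which causes a small error by (18). The preceding observation, with $x$ and $y$ interchanged, shows that the resulting integral is small.

The remaining term is
$$h^2\iint\varphi(y)\,\mathcal Lu(x)\,\psi_3(p(x,y))\,d\mu\,d\mu .$$
By (13) and (18), we may replace $\mathcal Lu(x)$ by $\mathcal Lu(y)$ and $p(x,y)$ by $p(y,x)$, with small errors. The result is $\beta_nh^2\int\varphi\,\mathcal Lu\,d\mu$. As $\varphi$ was arbitrary, (iii) follows.

**Proof of Theorem 1.**

*The upper bound* in (1) follows from Lemma 1, with $N=m=n$, and Lemma 3.

*The lower bound.* Let $D$ be the distance in $L^2(\theta\mu)$ from $Gf$ to the constants. By (15), $D\le C\sqrt n\,\sigma_n$. Let $0<\delta<1$; the constants below do not depend on it. Using the eigenvalues $\lambda$ of $\mathcal L$, write $f$ as a constant plus $u+b$, where $u$ is the component with $0<h^2\lambda\le\delta^2$ and $b$ the component with $h^2\lambda>\delta^2$. Put $\varphi=h^2\mathcal Lu$ and $a=\|\varphi\|$.

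By elliptic regularity, $\|\cdot\|_{H^k}$ is equivalent to $\|\mathcal L^{k/2}\cdot\|$ on the orthogonal complement of the constants. Together with Lemma 4(iii), this gives
$$\|Gu-\beta_n\varphi\|\le C\delta a,\qquad h\|\varphi\|_{H^1}\le C\delta a,\qquad\delta\|b\|\le C\mathcal E(b).$$
Since $b$ is orthogonal to $\varphi$ and to the constants, Lemma 4(i) yields
$$c\,\mathcal E(b)^2-Ch\|b\|^2\le\langle Gf-Gu,b\rangle\le(D+C\delta a)\|b\| .$$
When $h$ is below a small multiple of $\delta^2$, we conclude that
$$\delta\,\mathcal E(b)\le C(D+\delta a).\tag{20}$$
Next we test against $\varphi$, which is also orthogonal to the constants. By Lemma 4(ii),
$$\beta_na^2\le\langle Gf-Gb,\varphi\rangle+C\delta a^2\le Da+C\delta\,\mathcal E(b)\,a+C\delta a^2 .$$
With (20), this gives $a\le C(D+\delta a)$. Fix $\delta$ so that $C\delta\le1/2$. Then $a\le CD$, and $\|b\|\le C\delta^{-2}D$ by (20). Since $K_2(f,h)\le C(\|b\|+a)$, (1) is proved.

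*The bias.* We have
$$w_n(y)-1=\int\big(\psi_1(p(x,y))-\psi_1(p(y,x))\big)\,\mu(dx),$$
which vanishes when $\mu$ is homogeneous. In general, the region $r>r_0$ contributes an exponentially small amount. Let $j=2$ if $\rho$ is constant and $j=0$ otherwise. By (12), the first two $x$-derivatives of $V(x,r)$ are $O(r^j)$. For $x=\exp_yv$ and $r=|v|\le r_0$, Taylor's formula shows that the integrand equals
$$\psi_1'(r^dV(y,r))\,r^d\,\nabla V(y,r)\cdot v+O(h^{2+j}e_n).$$
The first term is odd in $v$ and is $O(h^{1+j}e_n)$. Since $\mu(dx)=\rho(y)(1+O(r))\,dv$, the integral is $O(h^{2+j})$, uniformly in $y$. Theorem 1 is proved.

**Proof of Theorem 2.**

We may assume that $\int f\,d\mu=0$. We need one decomposition of $f$ that works for both $q=2$ and $q=\infty$. Take a finite smooth partition of unity subordinate to charts. Let $S_hf$ be the sum of the pieces of $f$, each convolved in its chart with an even mollifier of width $h$. Then
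$$\|b-S_hb\|_q+h^2\|\nabla^2S_hb\|_q\le C\|b\|_q .$$
For smooth $u$ of mean zero, Taylor's formula and the Poincaré inequality give
$$\|u-S_hu\|_q+h^2\|\nabla^2S_hu\|_q\le Ch^2\|\nabla^2u\|_q .$$
In any decomposition $f=b+u$ we can center both terms, at most doubling $\|b\|_q$. By linearity, $S_hf$ attains $K_q(f,h)$ within a constant factor for both values of $q$.

Now let $h=N^{-1/d}$ and $s_N=N^{-1/2}K_2(f,h)$, and define $g_N$ by (14) with $u=S_hf$. Theorem 1 and Lemma 3 give the first two conditions in (6). By Lemma 3 and (3),
$$|g_N|\le CK_\infty(f,h)(1+r^2/h^2)\le CN^{1-\varepsilon/d}s_N(1+Np)^2 .$$
This is the third condition, with a smaller $\varepsilon$, and Lemma 2 applies.

Finally, $K_2(f,h)\ge h^2K_2(f,1)$, while $K_\infty(f,h)=O(h^\alpha)$ if $f$ is Hölder of order $\alpha\le2$. For bounded $f$ this holds with $\alpha=0$. So (3) is satisfied whenever $\alpha>2-d/2$, which completes the proof.

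## 3. THE NEAREST NEIGHBOR RULE

Let $(X,Y),(X_1,Y_1),\ldots$ be independent and identically distributed in $R^d\times\{0,1\}$. Let $\mu$ be the law of $X$, and put $\eta(x)=P(Y=1\mid X=x)$. Distance ties are broken by independent uniform marks $U_i$ attached to the data. Given the first $n$ observations, the nearest neighbor rule errs with probability
$$L_n=\sum_{i=1}^n\int_{A_{ni}}\big(\eta+Y_i(1-2\eta)\big)\,d\mu .$$

Its mean tends to $L_\infty=2E\,\eta(X)(1-\eta(X))$, which is at least the Bayes error $L^*$ (Cover and Hart, 1967; Stone, 1977). For almost sure convergence see Fritz (1975) and Devroye (1981). Devroye, Györfi, Lugosi and Walk (2018) proved a central limit theorem for a related statistic when $\mu$ has a density. Lemma 2 gives the exact fluctuations of $L_n$, with no density and no smoothness.

**Theorem 3.** Let $\mu$ be any nonatomic probability measure on $R^d$, and suppose that $L_\infty>L^*$. Then $n\operatorname{Var}(L_n)$ is bounded away from $0$ and $\infty$ for large $n$, the standardized $L_n$ is asymptotically normal, and
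$$\limsup_{n\to\infty}\ \pm\frac{L_n-EL_n}{\sqrt{2\operatorname{Var}(L_n)\log\log n}}=1\quad\text{a.s.}$$

**Proof of Theorem 3.**

Take $Z_i=(X_i,Y_i,U_i)$. Let $p(x,Z_i)$ be the mass of the open ball about $x$ of radius $|x-X_i|$, plus $U_i$ times the mass of its boundary. This is uniformly distributed, and for each $x$ it a.s. ranks the data as the rule does.

The second part of (5) follows from Stone's cone argument. Cover $R^d\setminus\{y\}$ by $\gamma=\gamma(d)$ cones with vertex $y$, each of angular diameter less than $\pi/3$. If $x,x'$ lie in one cone and $|x'-y|\le|x-y|$, then $|x-x'|<|x-y|$. Within each cone, the points $x$ whose open ball of radius $|x-y|$ has mass at most $t$ therefore form a set of mass at most $t$. Also $\mu\{y\}=0$.

We have $L_n=T_n[g]$ with $0\le g\le1$, so $\operatorname{Var}(L_n)\le C/n$ by Lemma 1. Put $\varphi=\sqrt{\eta(1-\eta)}\operatorname{sign}(1-2\eta)$, and let $X'$ be the nearest neighbor of $X$. Conditioning on all $(X_i,U_i)$ and using the Cauchy–Schwarz inequality,
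$$\operatorname{Var}(L_n)\ge E\sum_i\varphi(X_i)^2\Big(\int_{A_{ni}}(1-2\eta)\,d\mu\Big)^2\ge\frac1n\Big(E\,\varphi(X')(1-2\eta(X))\Big)^2 .$$
By (5), the law of $X'$ is at most $\gamma\mu$. Since $X'\to X$ in probability, approximation by continuous functions gives $E|\varphi(X')-\varphi(X)|\to0$. The last expectation in the display thus tends to $\int\sqrt{\eta(1-\eta)}\,|1-2\eta|\,d\mu$, which is positive exactly when $L_\infty>L^*$. Apply Lemma 2 with $g_N=g$, $s_N=N^{-1/2}$ and $\varepsilon=1/2$.

## 4. REFINEMENTS

In this section $\mu$ is uniform on the torus $R^d/Z^d$. We first show that the smoothness threshold in Theorem 2 is sharp.

**Lemma 5.** If $d\le3$ and $0<\alpha<2-d/2$, there is a Hölder function of order $\alpha$ for which
$$\limsup_{n\to\infty}\frac{|I_n-I|}{\sigma_n\sqrt{\log\log n}}=\infty\quad\text{a.s.}$$

**Proof of Lemma 5.**

Let $f$ be a nondecreasing function of $|x|$ that equals $|x|^\alpha$ near $0$, is smooth elsewhere, and is constant for $|x|\ge1/4$. Cutting it off at radius $h$ gives $K_2(f,h)\le Ch^{\alpha+d/2}$. So $\sigma_n\le Cn^{-1-\alpha/d}$.

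Let $n_k=(k!)^2$, and let $B_k=B(0,r_k)$ have mass $(\log k)/(4n_k)$. Consider the event that exactly one $X_i$ with $2n_{k-1}<i\le2n_k$ lies in $B_k$, that its index exceeds $n_k$, and that $|X_i|\le r_k/2$. These events are independent and have probability at least $ck^{-1/2}$ for large $k$. Hence infinitely many occur a.s. Since $\sum n_{k-1}\mu(B_k)<\infty$, eventually no earlier point lies in $B_k$.

When such a point $X_i$ arrives, its cell contains $B(0,r_k/4)$. Throughout that cell the interpolant decreases by at least $(1-2^{-\alpha})r_k^\alpha$. Thus
$$I_{i-1}-I_i\ge cr_k^{d+\alpha}\ge c\,(i^{-1}\log\log i)^{1+\alpha/d}$$
infinitely often, and the lemma follows.

The endpoint $\alpha=2-d/2$, which includes general bounded functions in dimension 4, is not decided here.

Devroye's and Stone's consistency results give no reason to prefer one norm to another. The rate does.

**Theorem 4.** Let $d\ge2$, and form the cells with a strictly convex norm that does not come from an inner product. There is a vector $m\ne0$ such that
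$$\liminf_{n\to\infty}n^{1/2+1/d}\sigma_n>0$$
for every smooth $f$ with $m\cdot\nabla f\not\equiv0$.

**Proof of Theorem 4.**

By strict convexity, the dual norm $\|a\|'$ is continuously differentiable for $a\ne0$. The gradient $J(a)$ of $\frac12(\|a\|')^2$ is therefore continuous and odd.

Let $D$ be an open simplex, and let $a_0,\ldots,a_d$ be its outer normals, with Euclidean lengths equal to the areas of the facets. Let $t$ be its inradius in the given norm. For $x\in D$, let $\pi(x)$ be the nearest point outside $D$, which is unique for almost every $x$. The points nearest to facet $i$ form the cone over that facet from the incenter, of volume $t\|a_i\|'/d$. On this cone, $\pi(x)-x$ has direction $J(a_i)/\|a_i\|'$ and mean length $t/(d+1)$. Hence
$$m(D):=\int_D(\pi(x)-x)\,dx=\frac{t^2}{d(d+1)}\sum_{i=0}^dJ(a_i).$$
Any linearly independent $a_1,\ldots,a_d$, together with $a_0=-\sum_{i\ge1}a_i$, arise from a simplex. If $m(D)$ always vanished, $J$ would be additive by continuity, and hence linear. Then $(\|a\|')^2=a\cdot J(a)$ would be a quadratic form, contrary to assumption. So we can fix $D$ with $m=m(D)\ne0$.

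Take concentric open cubes $Q'\subsetneq Q$ with $\bar D\subset Q'$. Place at least $cn$ disjoint translates of $hQ$, where $h=n^{-1/d}$, in a region where $|m\cdot\nabla f|\ge c$. We describe each in its rescaled coordinates. Fix a small $\delta$, and then a large integer $k$. Call a cube *good* if the sample points in its shell $Q\setminus Q'$ are $\delta$-dense in the shell, and exactly $k$ points lie in $Q'$. By the Poisson limit, each cube is good with probability bounded away from zero.

Condition on which cubes are good, on which indices fall in their inner cubes, and on the positions of all other points. The remaining points are independent and uniform in their inner cubes. Voronoi cells are star-shaped, so the cell of such a point cannot cross the shell. Consequently $I_n$ is a constant plus a sum of independent contributions from the good cubes. The contribution of a cube centered at $x_Q$ is
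$$h^{d+1}\Big(\nabla f(x_Q)\cdot\int_Q(\pi_n(x)-x)\,dx+O(h)\Big).$$

With a fixed positive probability, the $k$ inner points are $\delta$-dense in $Q'$, and the integral is $O(\delta)$. With a fixed positive probability, they avoid $D$ and are $\delta$-dense in $Q'\setminus D$. In that case the integral tends to $m$ as $\delta\to0$, uniformly over such configurations, by the a.e. uniqueness of $\pi$ and dominated convergence.

For small $\delta$ and large $n$, each good cube therefore contributes conditional variance at least $ch^{2d+2}$. Taking expectations gives $\sigma_n^2\ge cnh^{2d+2}=cn^{-1-2/d}$, as required.
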